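\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hH}{\widehat{H}}
\newcommand{\Hmin}{\lambda_{\min}(H)}

\title{Eigenvalue-free width bounds for neural networks\\ with arbitrary activation functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benson, Damle, and Townsend showed that a network with one random hidden layer fits $n$ points on the sphere $\bbS^{d-1}$, by training only its last layer, once its width is of order $n\log n/\Hmin$, where $H$ is the infinite width Gram matrix. We remove the eigenvalue from this bound for all $d\geq 4$. First, we prove that a sum of measurable ridge functions on the sphere can vanish on a set of positive measure only through polynomial identities. Second, we deduce that width $O(\theta^{1-d}\log n)$ suffices for \emph{every} non-polynomial activation function, where $\theta$ is the smallest angle between the lines spanned by the data. This is $O(n\log n)$ for evenly spread data. Under a mild condition at the two endpoints of the activation's domain, the width drops to $O(n^{1-1/(d-1)}/\theta)$, and to $O(n)$ for random data. Lastly, we give matching lower bounds in each fixed dimension. Even for ReLU, our width is smaller than the best known one by a factor of order $n^{1/(d-1)}$.
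\end{abstract}

\section{Introduction}
\label{sec:introduction}

A neural network with one hidden layer can fit any labels on $n$ distinct points if its activation function is continuous and not a polynomial. When the hidden weights and biases may be chosen to suit the data, $n$ neurons are enough~\cite[Thm.~5.1]{pinkus1999}. In the random features regime~\cite{rahimi2007}, the hidden weights are instead drawn at random and only the last layer is trained. In this work, we ask how many more neurons this costs for a general activation function.

Benson, Damle, and Townsend~\cite[Thm.~4.3]{benson2020} give an answer through matrix concentration. For a Lipschitz activation function, with data and weights on $\bbS^{d-1}$, they show that gradient descent finds the least-norm interpolant once the width is of order $n\log n/\Hmin$. Bounds of the same form hold for Gaussian weights~\cite{karhadkar2024,oymak2020}, and nearly linear width suffices for nearly orthogonal data~\cite{wang2023}. In a fixed dimension, however, $\Hmin$ tends to zero as $n$ grows, whatever the data. The required width is then at least of order $n^{1+2/(d-1)}\log n$, and for an infinitely differentiable activation function it exceeds every power of $n$.

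The eigenvalue is known to be unnecessary for two classes of activation functions. For analytic ones, a determinant that is not identically zero is almost surely non-zero, which leads to width $n$ (compare~\cite{huang2006}). For positively homogeneous ones, such as the rectified linear unit (ReLU), Becchetti, Russo, and Skorupinski~\cite{becchetti2026} recently proved that width $O(n/\theta)$ suffices, where $\theta$ is the smallest angle between the lines spanned by the data. Theirs is the closest work to ours. Both arguments use the fact that a linear combination of the features is analytic on each of finitely many cells of weight space. A general Lipschitz activation function provides no such cells.

In this paper, we obtain eigenvalue-free bounds for every measurable activation function that is not a polynomial. For $d\geq4$, width $O(\theta^{1-d}\log n)$ always suffices. If the activation function is analytic near $\pm1$, with no restriction on its behavior in between, then width $O(n^{1-1/(d-1)}/\theta)$ suffices, and $O(n)$ suffices for random data. The order $n^{1-1/(d-1)}/\theta$ is optimal for every piecewise polynomial activation function. \Cref{thm:main} states the upper bounds in full.

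In Section~\ref{sec:activation}, we prove the rigidity theorem that replaces the cells. It says that almost every zero of a sum of ridge functions on the sphere comes from an identity between polynomials. For sums that vanish on all of Euclidean space, statements of this type are classical~\cite{pinkus2015}. Here the level sets are curved and the zero set is only measurable. Our proof uses an iteration by compactness in the style of Caffarelli~\cite{caffarelli1989}, and the diagonal dominance of high Hermite degrees, as in~\cite{panigrahi2020}. It also borrows two ideas from web geometry: the relations among the functions form a finite-dimensional space~\cite{pereira2015}, and a symmetry acting on that space yields a differential equation~\cite{marin2006}.

In Section~\ref{sec:single}, we make rigidity quantitative. We follow the strategy of~\cite{becchetti2026}, which is to perturb a random weight so that exactly one data point crosses a breakpoint of the activation function. We show how to do this when the breakpoints are replaced by an arbitrary measurable partition. Section~\ref{sec:training} contains the consequences for training and the lower bounds.

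Our results concern the existence of an interpolant and the convergence of gradient descent to it. They give no bound on the rate of convergence, for which the estimates in~\cite{becchetti2026,benson2020} require larger widths. They also do not cover $d\leq3$.

\section{A two-layer network with random hidden weights}
\label{sec:model}

Let $x_1,\ldots,x_n\in\bbS^{d-1}$ be the columns of $X\in\R^{d\times n}$, let $y\in\R^n$ be the labels, and let $\gamma\colon[-1,1]\to\R$ be a Borel function. The columns of $W\in\R^{d\times m}$ are independent and uniform on $\bbS^{d-1}$. Training the last layer means solving
\begin{equation}
\label{eq:LS}
\min_{\alpha\in\R^m}\ \tfrac12\|Z\alpha-y\|_2^2,\qquad Z=m^{-1/2}\gamma(X^TW),
\end{equation}
where $\gamma$ acts entrywise. We write $\hH=ZZ^T$ and, for bounded $\gamma$, $H=\bbE\hH$. For Lipschitz $\gamma$ with $|\gamma|\leq C$, the width required in~\cite[Thm.~4.3]{benson2020} for failure probability $\delta$ is
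\begin{equation}
\label{eq:old}
m\geq 10nC^2\log(2n/\delta)/\Hmin.
\end{equation}

Throughout, $d\geq4$ and $w$ is uniform on $\bbS^{d-1}$. The law $\nu$ of $x_i^Tw$ has density $f_d(t)=f_d(0)(1-t^2)^{(d-3)/2}$, where $f_d(0)/\sqrt d$ lies between two positive absolute constants. Radii of caps are geodesic, and multiplying a radius by $\kappa\geq1$ multiplies the measure by at most $\kappa^{d-1}$.

\subsection{Separated data}
Let $\theta_{ij}=\arccos|x_i^Tx_j|$. For $0<\theta\leq\pi/2$, the data are \emph{$\theta$-separated} if $\theta_{ij}\geq\theta$ for all $i\neq j$.\footnote{Antipodal pairs can make $H$ singular, as happens for ReLU~\cite[Thm.~3.1]{benson2020}. We allow them in Appendix~\ref{sec:antipodal}.} For a set $S$ of $k\geq1$ indices, we define an average separation $\Delta_S$ by
\[
\frac1{\Delta_S}=\frac1{k^2}\Bigg(k+\sum_{i,j\in S,\ i\neq j}\frac1{\sin\theta_{ij}}\Bigg).
\]

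\begin{lemma}
\label{lem:packing}
For $\theta$-separated data and $|S|=k$, we have $\theta k^{1/(d-1)}/9\leq\Delta_S\leq1$.
\end{lemma}
\begin{proof}
The upper bound is immediate. Fix $i\in S$ and change signs so that $x_i^Tx_j\geq0$ for all $j$. The open caps of radius $\theta/2$ around the data are disjoint. If the $l$th nearest neighbor of $x_i$ is at angle $r$, then $l$ of these caps lie in a cap of radius $3r/2$, so $l\leq(3r/\theta)^{d-1}$. Since $\sin r\geq2r/\pi$,
\[
1+\sum_{j\in S\setminus\{i\}}\frac1{\sin\theta_{ij}}\leq\frac{\pi}{2\theta}+\frac{3\pi}{2\theta}\sum_{l=1}^{k-1}l^{-1/(d-1)}\leq\frac{9k^{1-1/(d-1)}}{\theta}.
\]
Summing over $i$ gives the lower bound.
\end{proof}

\subsection{From zero sets to full row-rank}
For $v\in\R^n$, let
\[
F_v(w)=\sum_{i=1}^nv_i\gamma(x_i^Tw).
\]
As in~\cite{becchetti2026}, we reveal the columns of $Z$ one at a time. We also keep track of the remaining codimension, and use a standard bound for sums of geometric variables~\cite{janson2018}.

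\begin{lemma}
\label{lem:rank}
Let $0<p_1\leq\cdots\leq p_n$. Suppose that every $k$-dimensional subspace of $\R^n$ contains a vector $v$ with $\Pr\{F_v(w)\neq0\}\geq p_k$. If
\[
m\geq2\sum_{k=1}^n\frac1{p_k}+\frac{2\log(1/\delta)}{p_1},
\]
then $Z$ has full row-rank with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Suppose that the columns revealed so far span a subspace $V$ of codimension $k$. By the hypothesis applied to $V^\perp$, the next column leaves $V$ with probability at least $p_k$. The number of columns needed is therefore stochastically dominated by a sum of independent geometric variables $T_k$ with means $1/p_k$. For $\sigma=p_1/2$, we have
\[
\bbE e^{\sigma T_k}=\frac{p_k}{e^{-\sigma}-1+p_k}\leq\frac1{1-\sigma/p_k}\leq e^{2\sigma/p_k}.
\]
Markov's inequality gives $\Pr\{\sum_kT_k>m\}\leq\exp(2\sigma\sum_kp_k^{-1}-\sigma m)\leq\delta$.
\end{proof}

\section{Activation functions and their polynomial pieces}
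\label{sec:activation}

To apply Lemma~\ref{lem:rank}, we need to know where $F_v$ can vanish. The answer depends only on the sets where $\gamma$ agrees with a polynomial.

\begin{definition}
\label{def:pieces}
A \emph{piece} of $\gamma$ is a polynomial $P$ with $\nu\{\gamma=P\}>0$. The \emph{type} of $t\in[-1,1]$ is $J(t)=P$ if $\gamma(t)=P(t)$ for a piece $P$, and $J(t)=\ast$ otherwise. We set
\[
\eps(\gamma)=1-\max_{P\ \mathrm{polynomial}}\nu\{\gamma=P\}.
\]
For $R\geq1$, we call $\gamma$ \emph{$R$-regular} if $J$ is almost everywhere constant on each of $(-1,-a)$ and $(a,1)$, where $a=R/\sqrt{R^2+d}$.
\end{definition}

Distinct polynomials agree at finitely many points. Hence there are countably many pieces, and $J$ is well defined outside a countable set, on which we define it arbitrarily. Moreover, $\eps(\gamma)>0$ unless $\gamma$ is almost everywhere equal to one polynomial.

The type is almost everywhere constant on any open interval where $\gamma$ is analytic. So $\gamma$ is $R$-regular for some $R$ whenever it is analytic on $\{a_0<|t|<1\}$ for some $a_0<1$. ReLU, its powers, swish, and the Wendland functions used in the experiments of~\cite{benson2020} are $1$-regular with $\eps(\gamma)\geq1/2$ in every dimension.

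\subsection{Sums of ridge functions at small scales}
\label{sec:local}
In the rest of this section, no two data points are parallel. Fix $w_0\in\bbS^{d-1}$ outside all of the subspaces $\operatorname{span}\{x_i,x_j\}$. For $z\in w_0^\perp$ and $s>0$, put
\[
\chi(z)=\frac{w_0+z}{\sqrt{1+\|z\|_2^2}},\qquad \phi_i(z)=x_i^T\chi(z)-x_i^Tw_0,\qquad \phi_i^s(z)=\frac{\phi_i(sz)}s,\qquad \ell_i(z)=x_i^Tz.
\]
By the choice of $w_0$, the linear forms $\ell_i$ on $w_0^\perp$ are non-zero and pairwise non-proportional. As $s\to0$, we have $\phi_i^s\to\ell_i$ in $C^1$ on compact sets. We take $z$ to be a standard Gaussian vector in $w_0^\perp$, often omit it from the notation, and write $\rho_{ij}$ for the correlation of $\ell_i$ and $\ell_j$. We use four facts.

\begin{enumerate}
\item[(a)] For integrable $\psi$, the image of $\psi(z)\,dz$ under $(\phi_i^s,\phi_j^s)$ converges in total variation to its image under $(\ell_i,\ell_j)$. Indeed, $(\phi_i^s,\phi_j^s)=(\ell_i,\ell_j)\circ\Psi^s$ for maps $\Psi^s$ that tend to the identity in $C^1$ on compact sets. A change of variables proves the claim for continuous $\psi$ of compact support, and such $\psi$ are dense in $L^1$.

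\item[(b)] For $k\geq n$, the powers $\ell_1^k,\ldots,\ell_n^k$ are linearly independent. To isolate $\ell_i^k$, differentiate once along a vector in $\ker\ell_j\setminus\ker\ell_i$ for each $j\neq i$. The matrices $(\rho_{ij}^k)_{i,j}$ with $k\geq n$ are therefore positive definite. They tend to the identity, so their eigenvalues have a common positive lower bound.

\item[(c)] There is a $\kappa>0$ such that, for $i\neq j$ and all Borel sets $A$ and $B$,
\[
\Pr\{\ell_i\in A,\ \ell_j\in B\}\leq\max(\Pr\{\ell_i\in A\},\Pr\{\ell_j\in B\})^{1+\kappa}.
\]
This holds because Gaussian hypercontractivity~\cite[Sec.~11.1]{odonnell2014} bounds the left side by $(\Pr\{\ell_i\in A\}\Pr\{\ell_j\in B\})^{1/(1+|\rho_{ij}|)}$.

\item[(d)] A non-zero polynomial in $z$ is almost surely non-zero. By normalizing and passing to a limit, it follows that the polynomials $Q$ of degree at most $K$ with $\Pr\{|Q|\leq M\}\geq1/2$ form a bounded set. By considering the lowest-order term, it also follows that if $F$ is analytic and $|F(sz)|\leq cs^{K+1/2}$ with probability at least $1/2$ along a sequence $s\to0$, then the Taylor series of $F$ has no terms of degree at most $K$.
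\end{enumerate}

Fix $0<\tau\leq1/(4n)$ with $n\tau^\kappa\leq(n+1)^{-4}$. Our first lemma says that approximate relations become polynomial at small scales. Fact~(a) flattens only two of the functions $\phi_i^s$ at a time, but this is enough to compute a second moment.

\begin{lemma}
\label{lem:compact}
Let $K\geq n$ and let $s\to0$ along a sequence. Suppose that Borel functions $u_i^s\colon\R\to\R$ and polynomials $Q^s$ of degree at most $K$ satisfy
\[
\Pr\{|u_i^s(\ell_i)|>1\}\leq\tau\ \text{ for all }i,\qquad \sum_{i=1}^nu_i^s(\phi_i^s)-Q^s\to0\ \text{ in probability}.
\]
Then, along a subsequence, each $u_i^s$ converges locally in measure to a polynomial of degree at most $K$.
\end{lemma}
\begin{proof}
By (a), we have $|Q^s|\leq n+1$ with probability at least $3/4-o(1)$. By (d), we may assume that $Q^s\to Q$, and then replace $Q^s$ by $Q$.

We first bound the tails $b(M)=\max_i\limsup_s\Pr\{|u_i^s(\ell_i)|>M\}$. Let $M\geq1$. If $|u_i^s(\phi_i^s)|>(n+1)M$, then the residual exceeds $1$ in absolute value, or $|Q|>M$, or $|u_j^s(\phi_j^s)|>M$ for some $j\neq i$. By (a), (c), and $b(M)\leq\tau$,
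\[
b((n+1)M)\leq n\,b(M)^{1+\kappa}+\Pr\{|Q|>M\}\leq(n+1)^{-4}b(M)+M^{-4}\,\bbE Q^4.
\]
Iterating gives $b(M)=O(M^{-3})$.

Now fix $M$ and let $\bar u_i^s$ be $u_i^s$ clipped to $[-M,M]$. Then
\begin{equation}
\label{eq:L2}
\limsup_s\bbE\,\bar u_i^s(\ell_i)^2\leq\int_0^\infty2t\,b(t)\,dt<\infty.
\end{equation}
The clipped residual $\sum_i\bar u_i^s(\phi_i^s)-Q$ is bounded by $nM+|Q|$. It equals the original residual outside an event of probability at most $nb(M)+o(1)$. Dominated convergence and the Cauchy--Schwarz inequality give
\[
\limsup_s\bbE\Big(\sum_i\bar u_i^s(\phi_i^s)-Q\Big)^2=O\big(M^2b(M)+b(M)^{1/2}\big)=O(1/M).
\]
When the square is expanded, each term involves at most two indices. By (a), the same bound therefore holds with every $\phi_i^s$ replaced by $\ell_i$.

Let $a_{ik}$ be the coefficients of $\bar u_i^s(\ell_i)$ in the orthonormal Hermite polynomials of $\ell_i/\|\ell_i\|$. Different degrees are orthogonal, the polynomials of degree $k$ for indices $i$ and $j$ have inner product $\rho_{ij}^k$, and degrees above $K$ are orthogonal to $Q$. By (b), there is a $c>0$ with
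\[
\bbE\Big(\sum_i\bar u_i^s(\ell_i)-Q\Big)^2\geq\sum_{k>K}\sum_{i,j}a_{ik}a_{jk}\rho_{ij}^k\geq c\sum_{k>K}\sum_ia_{ik}^2.
\]
Thus, for small $s$, $\bar u_i^s(\ell_i)$ is within $O(M^{-1/2})$ in $L^2$ of a polynomial in $\ell_i$ of degree at most $K$. By~\eqref{eq:L2}, these polynomials lie in a bounded set that does not depend on $M$. Letting $M\to\infty$ along a diagonal subsequence completes the proof.
\end{proof}

\subsection{Formal relations}
Next, we treat relations between power series. This is where the symmetry of the sphere enters.

\begin{lemma}
\label{lem:formal}
Let $G_1,\ldots,G_n$ be formal power series in one variable such that $\sum_iG_i(\phi_i(z))=0$ as a formal power series in $z$. Then each $G_i$ is a polynomial, and $\sum_iG_i(x_i^Tw-x_i^Tw_0)=0$ for all $w\in\bbS^{d-1}$.
\end{lemma}
\begin{proof}
Let $\mathcal A$ be the vector space of all such tuples. If a non-zero tuple had no terms of degree below $n$, its lowest-order terms would contradict (b). Hence $\dim\mathcal A\leq n^2$.

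Regard $G_i$ as a series in $t$ centered at $x_i^Tw_0\in(-1,1)$. The Laplace--Beltrami operator $\Delta$ of the sphere maps $G(x_i^Tw)$ to $(\mathcal LG)(x_i^Tw)$, where $\mathcal LG=(1-t^2)G''-(d-1)tG'$. Therefore $\mathcal L$, applied to each component, maps $\mathcal A$ to itself. By the Cayley--Hamilton theorem, $q(\mathcal L)G_i=0$ for a monic polynomial $q$. This linear differential equation has polynomial coefficients, and its leading coefficient is a power of $1-t^2$. It follows that $G_i$ is the Taylor series of a solution that is analytic on $(-1,1)$, which we also call $G_i$.

The function $\sum_iG_i(x_i^Tw)$ is analytic on the connected set $\bbS^{d-1}\setminus\{\pm x_1,\ldots,\pm x_n\}$ and vanishes near $w_0$. So it vanishes on that whole set. The identity $G_i(x_i^Tw)=-\sum_{j\neq i}G_j(x_j^Tw)$ now shows that $G_i(x_i^Tw)$ extends smoothly across $\pm x_i$. A smooth function on the sphere that is annihilated by $q(\Delta)$ is a finite sum of spherical harmonics. This one is zonal, so $G_i$ is a polynomial.
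\end{proof}

\subsection{Rigidity of the zero set}
We can now describe the zeros of an arbitrary sum of ridge functions.

\begin{theorem}
\label{thm:rigid}
Let $g_1,\ldots,g_n\colon[-1,1]\to\R$ be Borel functions and let $\cZ=\{w\in\bbS^{d-1}:\sum_ig_i(x_i^Tw)=0\}$. For almost every $w_0\in\cZ$, there are polynomials $P_1,\ldots,P_n$ such that $\sum_iP_i(x_i^Tw)=0$ on $\bbS^{d-1}$ and each set $\{g_i=P_i\}$ has positive upper density at $x_i^Tw_0$.
\end{theorem}
\begin{proof}
Almost every $w_0\in\cZ$ is a density point of $\cZ$ to which Section~\ref{sec:local} applies. For such a point, $\Pr\{\chi(sz)\in\cZ\}\to1$ as $s\to0$. Extend $g_i$ by zero to $\R$ and translate its argument by $x_i^Tw_0$, so that $\sum_ig_i(\phi_i(sz))=0$ whenever $\chi(sz)\in\cZ$. We measure a tuple $u=(u_1,\ldots,u_n)$ at scale $s$ by the quantile
\[
[u]_{s,\sigma}=\min\{M\geq0:\ \Pr\{|u_i(s\ell_i)|>M\}\leq\sigma\text{ for all }i\}.
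\]

\emph{Step 1: improving a polynomial approximation.} Fix $K\geq n$. By (d), there is a bound $c_0$ on the coefficients of all tuples $U$ of polynomials of degree at most $K$ with $[U]_{1,\tau}\leq1$. We claim that the following holds for some $\beta\in(0,1)$. Suppose that $s\leq\beta$, $M>0$, and
\begin{equation}
\label{eq:hyp}
[u]_{s,\tau/2}\leq M,\qquad \Pr\Big\{\Big|\sum_iu_i(\phi_i(sz))-Q(z)\Big|>\beta M\Big\}\leq\beta
\end{equation}
for a polynomial $Q$ of degree at most $K$. Then some tuple $U$ of polynomials of degree at most $K$, with coefficients bounded by $c_0$, satisfies
\[
[u-MU(\cdot/s)]_{s/2,\tau/2}\leq2^{-K-1/2}M.
\]
If not, take counterexamples with $\beta\to0$ and apply Lemma~\ref{lem:compact} to $u(s\,\cdot)/M$. The limit $U$ has $[U]_{1,\tau}\leq1$ and satisfies the conclusion far enough along the subsequence, which is a contradiction.

\emph{Step 2: Taylor expansions.} Let $s_0\leq\beta$ be a small power of $1/2$, and put
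\[
s_l=2^{-l}s_0,\qquad M_0=1+[g]_{s_0,\tau/2},\qquad M_l=2^{-l(K+1/2)}M_0.
\]
Starting from $P^{(0)}=0$, we use Step~1 to construct $P^{(l+1)}=P^{(l)}+M_lU^{(l)}(\cdot/s_l)$ so that $[g-P^{(l)}]_{s_l,\tau/2}\leq M_l$ for every $l$. For the induction, we must check the second condition in~\eqref{eq:hyp} for $u=g-P^{(l)}$.

The $j$th increment has coefficients at most $c_0M_js_j^{-K}=c_0M_0s_0^{-K}2^{-j/2}$, so those of $P^{(l)}$ are at most $4c_0M_0s_0^{-K}$. Choose $T$ with $\Pr\{\|z\|_2>T\}\leq\beta/2$. If $\chi(s_lz)\in\cZ$ and $\|z\|_2\leq T$, then $\sum_iu_i(\phi_i(s_lz))=-\sum_iP_i^{(l)}(\phi_i(s_lz))$. The right side differs from its Taylor polynomial of degree $K$ in $z$ by at most
\[
c_1M_0s_0^{-K}s_l^{K+1}\leq c_1s_0M_l,
\]
where $c_1$ depends on neither $s_0$ nor $l$. It therefore suffices to choose $s_0$ so that $c_1s_0\leq\beta$ and $\Pr\{\chi(sz)\notin\cZ\}\leq\beta/2$ for all $s\leq s_0$.

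The tuples $P^{(l)}$ converge to a tuple $P^K$, and $(P^K-P^{(l)})(s_l\,\cdot)$ has coefficients at most $c_0\sum_{j\geq l}2^{K(j-l)}M_j\leq4c_0M_l$. Each $\ell_i$ is bounded by a constant outside an event of probability $\tau/2$. Hence every fixed tuple of polynomials $G$ that agrees with $P^K$ up to degree $K$ satisfies
\begin{equation}
\label{eq:taylor}
[g-G]_{s,\tau}=O(s^{K+1/2})\quad\text{as }s\to0\text{ through powers of }1/2.
\end{equation}
For $K'>K$, apply~\eqref{eq:taylor} to $P^K$ and $P^{K'}$, and then apply (d) to $(P_i^{K'}-P_i^K)(\ell_i)$. This shows that the $P^K$ are the truncations of one tuple $G$ of formal power series. By~\eqref{eq:taylor} and (a), we also have $\sum_iP_i^K(\phi_i(sz))=O(s^{K+1/2})$ with probability at least $3/4-o(1)$. Since $K$ is arbitrary, (d) gives $\sum_iG_i(\phi_i)=0$ formally. By Lemma~\ref{lem:formal}, the $G_i$ are polynomials and their relation holds on the whole sphere.

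\emph{Step 3: the remainder vanishes.} Let $u=g-G$, so that $\sum_iu_i(\phi_i(sz))=0$ whenever $\chi(sz)\in\cZ$. We claim that $[u]_{s/2,\tau}\geq c\,[u]_{s,\tau}$ for some $c>0$ and all small $s$. Otherwise, $[u]_{s,\tau}>0$ and $[u]_{s/2,\tau}/[u]_{s,\tau}\to0$ along a sequence $s\to0$. By Lemma~\ref{lem:compact} with $Q^s=0$, a subsequence of $u^s=u(s\,\cdot)/[u]_{s,\tau}$ converges locally in measure to a tuple of polynomials $U$. Each $U_i(\ell_i/2)$ vanishes with probability at least $1-\tau$, so $U=0$. This contradicts $[u^s]_{1,\tau}=1$ and proves the claim.

If $[u]_{s,\tau}>0$ for some small dyadic $s$, the claim bounds $[u]_{2^{-l}s,\tau}$ below by a positive multiple of $c^l$. This is impossible, because~\eqref{eq:taylor} holds for every $K\geq n$. Thus $\Pr\{u_i(s\ell_i)=0\}\geq1-\tau$ for all small dyadic $s$, and $\{g_i=G_i\}$ cannot have density zero at the origin. Undoing the translation gives the polynomials $P_i$.
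\end{proof}

We only need the following consequence, which no longer refers to the values of $\gamma$.

\begin{corollary}
\label{cor:types}
Let $v\neq0$ have support $S$. After a null set is removed from $\{F_v=0\}$, the following hold.
\begin{enumerate}
\item If $F_v(w)=0$, then $J(x_i^Tw)\neq\ast$ for all $i\in S$.
\item If $F_v(w)=F_v(w')=0$, then the number of $i\in S$ with $J(x_i^Tw)\neq J(x_i^Tw')$ is not one.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:rigid} to $g_i=v_i\gamma$ for $i\in S$. At almost every zero $w$, the set $\{\gamma=P_i/v_i\}$ has positive upper density at $x_i^Tw$, so $P_i/v_i$ is a piece of $\gamma$. Almost every $t$ is a density point of its own level set of $J$. Hence $J(x_i^Tw)=P_i/v_i$ at almost every zero, which proves the first statement. If the types at two such zeros differed only at the index $i$, subtracting their polynomial identities would show that a non-zero polynomial in $x_i^Tw$ vanishes on the sphere.
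\end{proof}

\section{Changing the type of a single data point}
\label{sec:single}

In this section, the data are $\theta$-separated, $\eps=\eps(\gamma)>0$, and $v$ has support $S$ of size $k\geq1$. We prove two lower bounds on $\Pr\{F_v(w)\neq0\}$. If $\nu\{J=\ast\}>1/2$, this probability exceeds $1/2$ by Corollary~\ref{cor:types}, and both bounds follow from Lemma~\ref{lem:packing}. We may therefore assume that every type has measure at most $1-\eps/2$, so that
\begin{equation}
\label{eq:mix}
(\nu\times\nu)\{(t,t'):J(t)\neq J(t')\}\geq\eps/2.
\end{equation}

Let $(w,w')$ be an exchangeable pair of uniform weights. Write $t_j=x_j^Tw$ and $t_j'=x_j^Tw'$, and let $B_j$ be the event $J(t_j)\neq J(t_j')$. If exactly one $B_j$ with $j\in S$ occurs, then almost surely $F_v(w)\neq0$ or $F_v(w')\neq0$. For any events $A_i\subseteq B_i$, it follows that
\begin{equation}
\label{eq:single}
2\Pr\{F_v(w)\neq0\}\geq\sum_{i\in S}\Big(\Pr(A_i)-\sum_{j\in S\setminus\{i\}}\Pr(A_i\cap B_j)\Big).
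\end{equation}
The type may change on arbitrarily fine scales, so we cannot prescribe the distance from $w$ to $w'$. We instead prescribe the probability of a change and obtain the distance by continuity.

\subsection{Arbitrary activation functions}

\begin{proposition}
\label{prop:general}
There is a $c>0$, depending only on $d$, such that $\Pr\{F_v(w)\neq0\}\geq c\,k\min\{\eps,\theta^{d-1}\}$.
\end{proposition}
\begin{proof}
Implied constants depend only on $d$. For $0<s\leq\pi$, let $w'$ be uniform in the cap of radius $s$ around $w$. By rotation invariance, $\Pr(B_i\mid w)=\psi(t_i)$ for a function $\psi$ that does not depend on $i$. The probability $q=\Pr(B_i)=\int\psi\,d\nu$ is continuous in $s$. It tends to zero as $s\to0$ by the Lebesgue density theorem, and it is at least $\eps/2$ at $s=\pi$ by~\eqref{eq:mix}.

Let $E=\{\psi\geq2^{-d}\}$, so that $\nu(E)\leq2^dq$. The caps of radius $s$ around $w$ and $w'$ share a cap of radius $s/2$, which has relative measure at least $2^{1-d}$. If $t_j,t_j'\notin E$, some point $w''$ of this cap satisfies $J(t_j)=J(x_j^Tw'')=J(t_j')$. Hence $B_j$ forces $t_j\in E$ or $t_j'\in E$, and exchangeability gives
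\begin{equation}
\label{eq:pair}
\Pr(B_i\cap B_j)\leq2\,\bbE[\psi(t_i)\mathbf 1_E(t_j)].
\end{equation}

For $i\neq j$, the joint density of $(t_i,t_j)$ on its support is
\[
f_{ij}(t,t')=\frac{d-2}{2\pi\sin\theta_{ij}}(1-\xi^2)^{(d-4)/2},
\]
where $\xi\geq\max\{|t|,|t'|\}$ is the length of the projection of $w$ onto $\operatorname{span}\{x_i,x_j\}$. Put $r=\arccos|t|$ and $r'=\arccos|t'|$, and let $r_-$ and $r_+$ be the smaller and the larger of these. Since $d\geq4$, we have $f_{ij}\lesssim r_-^{d-4}/\theta_{ij}$. By the triangle inequality for angles between lines, $f_{ij}$ vanishes unless $|\theta_{ij}-r_+|\leq r_-$.

Comparing volumes, at most $O(l^{d-2})$ indices $j$ satisfy $l\theta\leq\theta_{ij}<(l+1)\theta$, for each integer $l\geq1$. At most $2r_-/\theta+2$ values of $l$ contribute, and each satisfies $l\leq2r_+/\theta$. Since $f_d(t)\asymp r^{d-3}$, we obtain
\[
\sum_{j\neq i}f_{ij}(t,t')\lesssim\theta^{1-d}r_-^{d-4}r_+^{d-3}(r_-+\theta)\lesssim\theta^{1-d}\Big(1+\frac\theta r+\frac\theta{r'}\Big)f_d(t)f_d(t').
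\]
Let $\rho=q^{1/(d-1)}$. Splitting the integral at $r=\rho$ shows that $\int(\psi/r)\,d\nu\lesssim\rho^{d-2}+q/\rho=2q/\rho$. The same estimate holds for $\mathbf 1_E$ in place of $\psi$. By~\eqref{eq:pair},
\[
\sum_{j\neq i}\Pr(B_i\cap B_j)\lesssim\theta^{1-d}q^2(1+\theta/\rho)=q\big((\rho/\theta)^{d-1}+(\rho/\theta)^{d-2}\big).
\]
Choose $s$ so that $q=\min\{\eps/2,c'\theta^{d-1}\}$. For a small enough $c'=c'(d)$, the last sum is at most $q/2$. Then~\eqref{eq:single} with $A_i=B_i$ gives $\Pr\{F_v(w)\neq0\}\geq kq/4$.
\end{proof}

\subsection{Regular activation functions}
The factor $\theta^{d-1}$ above accounts for changes of type inside small caps around the data. Regularity excludes these, and leads to a bound whose constant does not depend on the dimension.

\begin{proposition}
\label{prop:regular}
If $\gamma$ is $R$-regular, then $\Pr\{F_v(w)\neq0\}\geq c\min\{k\eps,\Delta_S\}$, where $c>0$ depends only on $R$.
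\end{proposition}
\begin{proof}
Implied constants depend only on $R$. Let $a=R/\sqrt{R^2+d}$ and $b=2R/\sqrt{4R^2+d}$. Then $b\leq2R/\sqrt d$, $b-a\gtrsim1/\sqrt d$, and $(1-b^2)^{d/2}\geq e^{-2R^2}$. In particular, $1-b^2\gtrsim1$, $f_d\gtrsim\sqrt d$ on $[-b,b]$, and
\[
h_0=\min\Big\{b-a,\ \frac{1-b^2}{8R\sqrt d}\Big\}\asymp\frac1{\sqrt d}.
\]
After a change on a null set, extend $J$ to $\R$ so that it is constant on $(-\infty,-a)$ and on $(a,\infty)$.

\emph{Step 1: a modulus of continuity.} Writing $|\cdot|$ for Lebesgue measure, put
\[
D(r)=|\{t:J(t+r)\neq J(t)\}|,\qquad \omega(h)=\frac1{2h}\int_{-h}^hD(r)\,dr.
\]
The function $D$ is finite and subadditive, and $D(r)\to0$ as $r\to0$ by continuity of translation. Thus $\omega$ is continuous, $\omega(h)\to0$ as $h\to0$, and $\omega(lh)\leq l\omega(h)$ for integers $l\geq1$. Since $f_d(t)f_d(t+r)\lesssim de^{-dr^2/16}$, inequality~\eqref{eq:mix} gives
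\begin{equation}
\label{eq:omega}
\eps\lesssim d\int_\R D(r)e^{-dr^2/16}\,dr\leq d\sum_{l\geq1}2l^2h_0\,\omega(h_0)\,e^{-d(l-1)^2h_0^2/16}\lesssim\sqrt d\,\omega(h_0).
\end{equation}
Let $E_h$ be the set of $t$ such that $J\neq J(t)$ on a subset of $[t-h,t+h]$ of measure at least $h/2$. Then $E_h\subseteq[-a-h,a+h]$, and $|E_h|\leq4\omega(h)$ by Markov's inequality. If $|t-t'|\leq h$, the two intervals overlap in length at least $h$. Hence
\begin{equation}
\label{eq:Eh}
|t-t'|\leq h\ \text{ and }\ J(t)\neq J(t')\quad\Longrightarrow\quad t\in E_h\ \text{ or }\ t'\in E_h.
\end{equation}

\emph{Step 2: the coupling.} For $0<h\leq h_0$, define $s\in(0,\pi/2)$ by $\sin s=2h\sqrt{d/(1-b^2)}$. Then $\sin s\leq1/4$ and $b\sin^2s\leq h$. Let $w'=w\cos s+u\sin s$, where $u$ is a uniform unit vector orthogonal to $w$. We use the events
\[
A_i=B_i\cap\{|t_i'-t_i|\leq h\},
\]
which are symmetric in $w$ and $w'$ and force $|t_i|\leq b$. We have $t_i'=t_i\cos s+\zeta\sqrt{1-t_i^2}\,\sin s$, where $\zeta$ is the component of $u$ along the projection of $x_i$ onto $w^\perp$. The variable $\zeta$ is independent of $w$ and has density $f_{d-1}$. If $|t_i|\leq b$ and $|t_i'-t_i|\leq h$, then
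\[
|\zeta|\leq\frac{h+b\sin^2s}{\sqrt{1-b^2}\,\sin s}\leq\frac1{\sqrt d},
\]
and $f_{d-1}\gtrsim\sqrt d$ on this range. So, given $t_i\in[-b,b]$, the density of $t_i'$ is $\gtrsim1/h$ on $[t_i-h,t_i+h]$. Therefore $q=\Pr(A_i)$, which does not depend on $i$, satisfies $q\gtrsim\sqrt d\,\omega(h)$.

\emph{Step 3: simultaneous changes.} Let $j\neq i$. By~\eqref{eq:Eh} at the scales $lh$ and by exchangeability,
\begin{equation}
\label{eq:split}
\Pr(A_i\cap B_j)\leq2\sum_{l\geq1}\Pr\big(A_i\cap\{t_j\in E_{lh}\}\cap\{|t_j'-t_j|>(l-1)h\}\big).
\end{equation}
If $t_j\in E_{lh}$, then
\[
|t_j'-t_j|\leq(a+lh)\sin^2s+|x_j^Tu|\sin s\leq h+lh/16+|x_j^Tu|\sin s.
\]
For $l\geq4$, the $l$th event in~\eqref{eq:split} thus requires $\sqrt d\,|x_j^Tu|\gtrsim l$. Condition on $w$ and $\zeta$, which determine $A_i$ and $t_j$. On $A_i$ we have $|\zeta|\leq1/\sqrt d$, and the remaining part of $u$ is uniform on a sphere of radius at most $1$ in a space of dimension $d-2$. The conditional fourth moment of $x_j^Tu$ is therefore $O(d^{-2})$. By Markov's inequality, the $l$th term of~\eqref{eq:split} is $\lesssim l^{-4}\Pr(A_i\cap\{t_j\in E_{lh}\})$. This is trivially true for $l\leq3$ as well.

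Next, condition only on $t_i$ and $\zeta$, which still determine $A_i$. Then $t_j=t_i\,x_i^Tx_j+\zeta'\sqrt{1-t_i^2}\,\sin\theta_{ij}$, where $\zeta'$ has density $f_{d-1}$. Since $d\geq4$, this density is $O(\sqrt d)$ everywhere. On $A_i$, the conditional density of $t_j$ is thus $\lesssim\sqrt d/\sin\theta_{ij}$. Using $|E_{lh}|\leq4l\omega(h)$ and summing over $l$, we find that
\[
\Pr(A_i\cap B_j)\lesssim q\,\sqrt d\,\omega(h)/\sin\theta_{ij}.
\]

Substituting in~\eqref{eq:single} gives $2\Pr\{F_v(w)\neq0\}\geq kq\,(1-c_1k\sqrt d\,\omega(h)/\Delta_S)$ with $c_1=c_1(R)$. By~\eqref{eq:omega} and continuity, for a small enough $c'=c'(R)\leq1/(2c_1)$ we can choose $h\leq h_0$ with $\sqrt d\,\omega(h)=c'\min\{\eps,\Delta_S/k\}$. The result follows from the bound on $q$ in Step~2.
\end{proof}

\section{Training loss}
\label{sec:training}

\subsection{Zero training loss without an eigenvalue}
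We now combine the preceding estimates. No assumption is made on $H$.

\begin{theorem}
\label{thm:main}
Consider
\begin{itemize}
\item $\theta$-separated points $x_1,\ldots,x_n\in\bbS^{d-1}$ with $d\geq4$;
\item a Borel function $\gamma$ that is not almost everywhere a polynomial, with $\eps=\eps(\gamma)$; and
\item a tolerance $\delta\in(0,1)$.
\end{itemize}
Suppose that
\begin{equation}
\label{eq:width1}
m\geq c_d\Big(\frac1{\theta^{d-1}}+\frac1\eps\Big)\log\frac{2n}\delta,
\end{equation}
or that $\gamma$ is $R$-regular and
\begin{equation}
\label{eq:width2}
m\geq c_R\Big(\frac{n^{1-1/(d-1)}+\log(1/\delta)}\theta+\frac1\eps\log\frac{2n}\delta\Big),
\end{equation}
where $c_d$ depends only on $d$ and $c_R$ only on $R$. Then, with probability at least $1-\delta$, the matrix $Z$ has full row-rank. On this event, for every $y\in\R^n$, problem~\eqref{eq:LS} has minimum value zero, and gradient descent from $\alpha^{(0)}=0$ with any step size $0<\eta<2/\lambda_{\max}(\hH)$ converges to its least-norm solution.
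\end{theorem}
\begin{proof}
Every $k$-dimensional subspace of $\R^n$ projects onto some set of $k$ coordinates, so it contains a vector with at least $k$ non-zero entries. By Proposition~\ref{prop:general}, Lemma~\ref{lem:rank} applies with $p_k=ck\min\{\eps,\theta^{d-1}\}$, which gives~\eqref{eq:width1}. In the regular case, Proposition~\ref{prop:regular} and Lemma~\ref{lem:packing} allow $p_k=c\min\{k\eps,\theta k^{1/(d-1)}\}$. Since $\sum_{k\leq n}k^{-1/(d-1)}\leq\frac32n^{1-1/(d-1)}$, this gives~\eqref{eq:width2}.

The rest is the Landweber argument of~\cite{benson2020}. If $Z$ has full row-rank, induction shows that the iterates $\alpha^{(l+1)}=\alpha^{(l)}-\eta Z^T(Z\alpha^{(l)}-y)$ satisfy
\[
\alpha^{(l)}=Z^T\hH^{-1}\big(I-(I-\eta\hH)^l\big)y.
\]
As $\|I-\eta\hH\|_2<1$, they converge to $Z^T\hH^{-1}y$, the least-norm solution of $Z\alpha=y$.
\end{proof}

To compare this with~\eqref{eq:old}, fix $d$, $\delta$, and a function $\gamma$ with Lipschitz constant $L$. Testing $H$ on $e_i-e_j$ gives
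\begin{equation}
\label{eq:lambda}
\Hmin\leq L^2\|x_i-x_j\|_2^2/(2d).
\end{equation}
If the smallest angle $\theta$ is attained by a pair with $x_i^Tx_j\geq0$, then~\eqref{eq:width2} is $O(n^{1-1/(d-1)}\Hmin^{-1/2})$, in place of $n\log n/\Hmin$.\footnote{If instead it is attained by a nearly antipodal pair, then~\eqref{eq:old} can be the smaller bound.} For evenly spread data, with $\theta\asymp n^{-1/(d-1)}$, our two bounds are $O(n\log n)$ and $O(n)$. In contrast, any $n$ points include two within distance $O(n^{-1/(d-1)})$, so~\eqref{eq:old} is never below order $n^{1+2/(d-1)}\log n$. For infinitely differentiable $\gamma$ it is larger than every power of $n$, because $\Hmin\leq n\|\gamma-P\|_\infty^2$ for every polynomial $P$ of degree at most a small multiple of $n^{1/(d-1)}$.

The positively homogeneous functions in~\cite{becchetti2026} are $1$-regular with $\eps=1/2$, and for them Gaussian and spherical weights give the same rank. Thus, for $d\geq4$, \eqref{eq:width2} improves the width $O((n+\log(1/\delta))/\theta)$ proved there to $O((n^{1-1/(d-1)}+\log(1/\delta))/\theta)$, again with an absolute constant.

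\begin{remark}
\label{rem:gap}
If $\nu\{J=\ast\}>0$, then Corollary~\ref{cor:types} lets us take $p_k=\nu\{J=\ast\}$ in Lemma~\ref{lem:rank}, with no regularity. So the order $n^{1-1/(d-1)}/\theta$ is left unproved only for functions that consist of polynomial pieces almost everywhere and that change piece arbitrarily close to $1$ or $-1$.
\end{remark}

\subsection{Random data}
Among $n$ uniform random points in a fixed dimension, the closest two are typically at distance of order $n^{-2/(d-1)}$. The width in~\cite{becchetti2026} is then of order $n^{1+2/(d-1)}$, and by~\eqref{eq:lambda} the width~\eqref{eq:old} is at least of order $n^{1+4/(d-1)}\log n$. Proposition~\ref{prop:regular} depends only on average separation, and it gives linear width.

\begin{corollary}
\label{cor:random}
Let $d\geq4$ and let $\gamma$ be $R$-regular with $\eps=\eps(\gamma)>0$. Let the data be independent of each other and of $W$, with densities at most $\beta$ relative to the uniform distribution. If
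\[
m\geq c_R\big(n\sqrt{\beta/\delta}+\eps^{-1}\log(2n/\delta)\big),
\]
then the conclusions of Theorem~\ref{thm:main} hold with probability at least $1-2\delta$.
\end{corollary}
\begin{proof}
For uniform points, $\sin^2\theta_{ij}$ has density proportional to $u^{(d-3)/2}(1-u)^{-1/2}$. The second factor is increasing, so $\Pr\{\sin\theta_{ij}\leq t\}\leq t^{d-1}\leq t^3$. For our data this probability is at most $\beta t^3$, and hence $\bbE(\sin\theta_{ij})^{-5/2}\leq6\beta$. With probability at least $1-\delta$, we therefore have
\[
n+\sum_{i\neq j}(\sin\theta_{ij})^{-5/2}\leq6\beta n^2/\delta.
\]
On this event, the power mean inequality gives $1/\Delta_S\leq(6\beta/\delta)^{2/5}(n/|S|)^{4/5}$ for every $S$. Apply Proposition~\ref{prop:regular} and Lemma~\ref{lem:rank} with $p_k=c\min\{k\eps,(\delta/\beta)^{2/5}(k/n)^{4/5}\}$. The result follows from $\sum_{k\leq n}(n/k)^{4/5}\leq5n$ and $\log(1/\delta)\leq10\delta^{-1/10}$.
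\end{proof}

\subsection{Optimality of the width}
The first part of the next result matches~\eqref{eq:width2} for fixed $\gamma$ and $d$. By Lemma~\ref{lem:packing}, it covers the whole range of $\theta$ up to a constant factor. The second part matches~\eqref{eq:width1} when $\eps$ is at most a small multiple of $\theta^{d-1}$.

\begin{proposition}
\label{prop:lower}
Let $0<\delta\leq1/2$, and call a width \emph{sufficient} if $Z$ has full row-rank with probability at least $1-\delta$.
\begin{enumerate}
\item Let $\gamma$ be piecewise polynomial with finitely many breakpoints. There are $n_0$ and $c>0$, depending only on $\gamma$ and $d$, with the following property. If $n\geq n_0$ and $\theta n^{1/(d-1)}\leq c$, then there are $\theta$-separated data for which every sufficient width satisfies
\[
m\geq c\,\big(n^{1-1/(d-1)}+\log(1/\delta)\big)/\theta.
\]
\item Let $\gamma(t)=\max\{t-\cos r,0\}$ with $0<r\leq\theta/2$. For any $\theta$-separated data, every sufficient width satisfies $m\geq\log(n/(2\delta))/(2\eps(\gamma))$.
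\end{enumerate}
\end{proposition}
\begin{proof}
For the first part, let $r_k=c_1\theta k^{1/(d-1)}$. We take $c_1=c_1(d)$ large and then $c$ small, so that $r_n\leq\pi/4$ and fewer than $k$ caps of radius $\theta$ cannot cover a cap of radius $r_k$. We can then choose $\theta$-separated points one at a time, with $x_k$ within angle $r_k$ of $x_1$.

Say that $w$ \emph{splits} the first $k$ points if $x_1^Tw$ is within $r_k$ of a breakpoint. This has probability $O(r_k)$. Otherwise, the first $k$ entries of $\gamma(X^Tw)$ are the values at $x_1,\ldots,x_k$ of a polynomial of bounded degree. They lie in a fixed subspace of dimension at most $N=N(\gamma,d)$. Full row-rank therefore requires at least $k-N$ weights that split the first $k$ points.

For $k=n\geq2N$, Markov's inequality gives $mr_n\gtrsim n$, which is the first term. For $k=N+1$, the probability that no weight splits is at least $e^{-O(\theta m)}$. This gives the second term, as in the small examples of~\cite{becchetti2026}.

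For the second part, row $i$ of $Z$ is zero unless some weight lies in the open cap of radius $r$ around $x_i$. These caps are disjoint and have measure $\eps=\eps(\gamma)\leq1/2$. The numbers of weights in disjoint sets are negatively associated~\cite{dubhashi1998}, so the probability that all of the caps are hit is at most
\[
\big(1-(1-\eps)^m\big)^n\leq\exp(-ne^{-2\eps m}).
\]
This is at least $1-\delta\geq e^{-2\delta}$ only if $m$ satisfies the stated bound.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}
For $d\geq4$, the width at which a random hidden layer achieves zero training loss can be bounded in terms of the geometry of the data and the distance $\eps(\gamma)$ from the activation function to the polynomials. Neither smoothness nor the spectrum of $H$ is needed. For regular activation functions, linear width suffices on evenly spread and on random data, and the worst-case order over these functions is $n^{1-1/(d-1)}/\theta$. We do not know whether this order persists for the functions described in Remark~\ref{rem:gap}. The case $d=3$ also remains open, since the joint density of two pre-activations is then unbounded.

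\appendix
\section{Supplementary material}
\subsection{Data with antipodal pairs}
\label{sec:antipodal}
The theorem of~\cite{benson2020} allows any distinct points for which $\Hmin>0$. Our bounds extend to that setting. Let $\gamma_\pm(t)=(\gamma(t)\pm\gamma(-t))/2$.

\begin{corollary}
Let $d\geq4$, let $\gamma$ be bounded and Borel, and let the data be distinct with $\Hmin>0$. Suppose that $\theta_{ij}\geq\theta$ whenever $x_i\neq\pm x_j$. Then Theorem~\ref{thm:main} holds, with larger constants, when $\eps$ is the smallest non-zero number among $\eps(\gamma_+)$, $\eps(\gamma_-)$, and $1$. For~\eqref{eq:width2}, both $\gamma_+$ and $\gamma_-$ are required to be $R$-regular.
\end{corollary}
\begin{proof}
Choose one point $\tilde x_l$ on each line spanned by the data. These points are $\theta$-separated, and
\[
F_v^\pm(w)=\tfrac12\big(F_v(w)\pm F_v(-w)\big)=\sum_lv_l^\pm\gamma_\pm(\tilde x_l^Tw),
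\]
where $v^\pm$ depends linearly on $v$. By symmetry, $\Pr\{F_v\neq0\}\geq\frac12\Pr\{F_v^\pm\neq0\}$.

Since $\Hmin>0$, the map $v\mapsto(F_v^+,F_v^-)$ into $L^2\times L^2$ is injective. On a subspace of dimension $k$, one of the two maps $v\mapsto F_v^\pm$ therefore has rank at least $k/2$. If the corresponding $\gamma_\pm$ is almost everywhere a polynomial, then some $F_v^\pm$ is almost everywhere equal to a non-zero polynomial on the sphere, and $\Pr\{F_v\neq0\}\geq1/2$. This is enough, because $k\theta^{d-1}\leq2\cdot9^{d-1}$ by Lemma~\ref{lem:packing}. Otherwise, some $v^\pm$ has at least $k/2$ non-zero entries, and Propositions~\ref{prop:general} and~\ref{prop:regular} apply to $F_v^\pm$. In both cases, Lemma~\ref{lem:rank} applies with a constant multiple of the $p_k$ used in the proof of Theorem~\ref{thm:main}.
\end{proof}

\end{document}
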